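# DIRICHLET BOUNDARY CONTROL IN $L^2$ UP TO THE TIME OF OBSERVATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet boundary control of a convection-diffusion equation with terminal tracking is studied when the control may act up to the observation time $T$. The domain, coefficients, source, and target are smooth, and control bounds are absent or uniformly inactive near $T$. The optimal control is shown to tend to the boundary value of the target, for every positive control cost. The next term is of order $\sqrt{T-t}/|\log(T-t)|$. It oscillates with an explicit phase, asymptotic to $\log^2(T-t)/(4\pi)$, which does not depend on the domain, the convection, or the target. In the unconstrained problem its amplitude is nonzero almost everywhere on the boundary for generic targets. The control then crosses its final value infinitely often, and it belongs in time to $H^\gamma$ for every $\gamma<1$, but not to $H^1$.

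**Key words.** Dirichlet boundary control, terminal observation, very weak solution, regularity, Mellin transform

**AMS subject classifications.** 49N10, 49N60, 49K20, 35K20, 44A15

## 1. Introduction.

We consider the family of optimal control problems

$$
(\mathrm P_\tau)\qquad\left\{\begin{array}{ll}
\min & J(u)=\frac12|y(T)-z|^2_{L^2(\Omega)}+\frac\beta2|u|^2_{L^2(\Sigma)}\\[2pt]
\text{subject to}&\partial_ty-\kappa\Delta y+b\cdot\nabla y=f\quad\text{in }Q,\\
&y=u\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega,\\
&u=0\ \text{ on }(T-\tau,T)\times\partial\Omega,
\end{array}\right.
$$

where $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, $\kappa,\beta>0$, and $\tau\ge0$. The state is a very weak solution, and $J(u)=\infty$ if $y(T)\notin L^2(\Omega)$.

With bounds on the control, this is problem (P2) of Kunisch and Vexler [7]. To derive its optimality system and the regularity of its solution, they take $\tau>0$ and $z\in H_0^1(\Omega)$, so that $y(T)-z\in H^1_0(\Omega)$. We ask what the optimal control does during this dead time when it is allowed to act, and when $z$ need not vanish on the boundary.

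Let us recall what is known for $\tau=0$. The map $u\mapsto y(T)$ is then unbounded from $L^2(\Sigma)$ to $L^2(\Omega)$. The Riccati theory of Lasiecka and Triggiani [9], [10, Chapter 1] covers this case for time-independent coefficients. For $L^2$ data it bounds the optimal control by $C(T-t)^{-3/4-\varepsilon}$, which leaves room for blow-up. A mixed formulation and its penalization are analyzed in [2]. The finer regularity results in [4, 11] concern observations distributed in time. For these, under regularity assumptions, the control vanishes at $t=T$ on the inactive set [7, Theorem 3.4]. Accumulation of switching points at $T$ is discussed in [3, 13] for one-dimensional problems in which the control bounds are active. We are not aware of an earlier description of the solution of $(\mathrm P_0)$ as $t\to T$.

To state our result, define $s$, and for small $s$ the numbers $\omega>1$ and $\Theta$, by

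$$
s=\frac{\beta^2}{\kappa}(T-t),\qquad s=4\omega e^{-2\pi\omega},\qquad\Theta=\pi\omega^2-\omega. \tag{1.1}
$$

Thus $\omega\sim\frac1{2\pi}\log\frac1s$ and $\Theta\sim\frac1{4\pi}\log^2 s$. For smooth $\Omega$, $b$, $f$, $z$ and for $y_0\in L^2(\Omega)$, we prove in Theorem 4.2 that the solution of $(\mathrm P_0)$ satisfies

$$
u(t,\xi)=z(\xi)+\frac{\sqrt s}{\omega}\Big(\operatorname{Re}\big(A(\xi)e^{i\Theta}\big)+O(\omega^{-1})\Big),\qquad\xi\in\partial\Omega, \tag{1.2}
$$

with a smooth complex amplitude $A$. The expansion may be differentiated any number of times. For generic targets, $A\ne0$ almost everywhere (Theorem 4.4). So a strictly convex linear-quadratic problem with smooth data and no constraints has a control that oscillates infinitely often. We also find that the optimal state satisfies $y(T)-z\in H_0^1(\Omega)$ by itself.

Formula (1.2) persists under control bounds that are uniformly inactive near $T$ (Corollary 4.5). Bounds that are active arbitrarily close to $T$ are not treated.

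The frequency has a simple heuristic explanation. On the half-line, with $\kappa=\beta=1$, the Hessian of the tracking term has the kernel $(2\sqrt\pi)^{-1}(s+s')^{-3/2}$. This is a quasi-Carleman operator in the sense of Yafaev [14]; see also [12]. It multiplies $s^{i\omega}$ by a factor of size $2\sqrt{\omega/s}\,e^{-\pi\omega}$, and (1.1) says that this factor balances the control cost.

Two classical ideas enter the proof. One is to obtain singular expansions by shifting Mellin contours, as in Kondrat'ev [6]. The other is to reduce an equation with terms of different homogeneity to a difference equation, as in Koiter [5]. Here the oscillation does not come from a pole. It comes from the behavior of the transform at infinity on a critical line.

In section 2 we localize the optimality system and prove tangential regularity. Section 3 treats a model problem on the half-line. Section 4 contains the main results and their proofs.

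## 2. On the state and adjoint equations.

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary, $b$ and $f$ are $C^\infty$ on $\bar Q$, and $y_0\in L^2(\Omega)$. Near the boundary we use coordinates $(x,\xi)\in[0,x_0]\times\partial\Omega$, where $x$ is the distance to $\partial\Omega$. We write $H^m=H^m(\partial\Omega)$. The target belongs to the Fréchet space

$$
\mathcal Z=\{z\in C^\infty(\Omega):\ z\in C^{1,3/4}([0,x_0];H^m)\text{ for all }m\},
$$

which contains $C^\infty(\bar\Omega)$. We set $z_0=z|_{\partial\Omega}$. Standard interior and boundary regularity for parabolic equations [8] is used freely.

Multiplying the space variable by $\beta/\kappa$ and time by $\beta^2/\kappa$ reduces the problem to $\kappa=\beta=1$. We assume this in all proofs and use $s=T-t$ as the time variable. The terminal state, now attained at $s=0$, is denoted by $y_T$. The state and adjoint equations read

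$$
-\partial_sy-\Delta y+b\cdot\nabla y=f,\qquad y|_\Sigma=u,\qquad y|_{s=T}=y_0, \tag{2.1}
$$

$$
\partial_sp-\Delta p-\operatorname{div}(bp)=0,\qquad p|_\Sigma=0,\qquad p|_{s=0}=r. \tag{2.2}
$$

The usual smoothing estimates give

$$
|(s\partial_s)^kp(s)|_{H^j(\Omega)}\le C_{jk}\,s^{-j/2}|r|_{L^2(\Omega)},\qquad|\partial_xp(s)|_{L^2(\partial\Omega)}\le Cs^{-3/4}|r|_{L^2(\Omega)}. \tag{2.3}
$$

Let $Sh$ be the terminal state for the control $h$ with $f=0$ and $y_0=0$. By [7, Theorem 2.1], the map from $h$ to the state is bounded from $L^2(\Sigma)$ to $L^2(Q)\cap C([0,T];H^{-1}(\Omega))$. Green's formula and (2.3) give

$$
\langle Sh,r\rangle=(h,\partial_xp)_\Sigma\quad\text{for }r\in H_0^1(\Omega),\qquad|Sh|_{L^2(\Omega)}\le C\int_0^Ts^{-3/4}|h(s)|_{L^2(\partial\Omega)}\,ds. \tag{2.4}
$$

Hence for $\tau>0$ problem $(\mathrm P_\tau)$ has a unique solution $u_\tau$, characterized by (2.1), (2.2), and

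$$
r=z-y_T,\qquad u=\mathbf 1_{\{s>\tau\}}\,\partial_xp|_\Sigma. \tag{2.5}
$$

If (2.5) holds with $\tau=0$ and $r\in H_0^1(\Omega)$, then (2.4) implies

$$
J(u+h)-J(u)=\tfrac12|Sh|^2_{L^2(\Omega)}+\tfrac12|h|^2_{L^2(\Sigma)}\quad\text{for all }h\in L^2(\Sigma), \tag{2.6}
$$

so that $u$ is the unique solution of $(\mathrm P_0)$.

We next localize. Let $\delta>0$ be small, and let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,\delta/2]$, and supported in $[0,\delta)$. There are smooth functions $\phi_j(s,x,\xi)$, vanishing at $x=0$, such that conjugation with $e^{\phi_1}$ and $e^{\phi_2}$ removes the first order normal derivatives from (2.1) and (2.2), respectively. Put

$$
Y=\chi(s)\chi(x)e^{\phi_1}y,\qquad P=\chi(x)e^{\phi_2}p,\qquad w=P(0).
$$

On $(0,\delta)\times\mathbb R_+\times\partial\Omega$ we obtain

$$
\begin{aligned}
-\partial_sY-\partial_x^2Y&=L_1Y+f_1=:F_1,&&Y|_{x=0}=\chi u,\quad Y(\delta)=0,\\
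\partial_sP-\partial_x^2P&=L_2P+f_2=:F_2,&&P|_{x=0}=0,\quad\partial_xP|_{x=0}=\partial_xp|_{x=0}.
\end{aligned}\tag{2.7}
$$

Here $L_1,L_2$ are second order elliptic operators in $\xi$ alone, with the same principal part. Their coefficients are extended smoothly to all $x\ge0$, independently of $\delta$. The functions $f_j$ contain $f$ and the terms with derivatives of $\chi$, and $f_2=0$ for $x<\delta/2$. The relation $r=z-y_T$ becomes

$$
Y(0)+(1+xq)w=z_\chi, \tag{2.8}
$$

where $1+xq=e^{\phi_1-\phi_2}|_{s=0}$ with $q$ smooth, and $z_\chi=\chi(x)e^{\phi_1(0)}z$.

For even $m$ let $\Lambda=(1-\Delta_{\partial\Omega})^{m/2}$. We write $\hat Y=\Lambda Y$, and similarly for other functions. By $\|\cdot\|$ we denote $L^2$-norms with respect to the product measures.

**LEMMA 2.1.** *With $C$ depending on $m$ but not on $\delta$,*

$$
\sup_s\|\hat P(s)\|+\|\nabla\hat P\|\le C(\|\hat w\|+\|\hat f_2\|),\qquad\|\hat Y\|\le C(\delta^{1/4}\|\chi\hat u\|+\|\hat f_1\|),
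$$

*whenever the respective right-hand side is finite.*

*Proof.* The operators $\hat L_j=\Lambda L_j\Lambda^{-1}$ and their adjoints differ from $L_1$ by tangential pseudodifferential operators of order one. We solve the conjugated problems and identify their solutions with $\hat P$ and $\hat Y$ by uniqueness. The first bound is then the energy estimate.

For the second, given $F\in L^2$, let $R$ solve $\partial_sR-\partial_x^2R-\hat L_1^*R=F$ with zero initial and boundary data. Then $R$ is bounded by $C\|F\|$ in $L^2(H^2)\cap L^\infty(H^1)$, and hence by $C\delta^{1/2}\|F\|$ in $L^2(H^1)$. The multiplicative trace inequality gives $\|\partial_xR|_{x=0}\|\le C\delta^{1/4}\|F\|$. The claim follows from $(\hat Y,F)=(\chi\hat u,\partial_xR|_{x=0})+(\hat f_1,R)$. ∎

**PROPOSITION 2.2.** *There is $u\in L^2(\Sigma)$ with $y_T\in L^2(\Omega)$ that satisfies (2.5) for $\tau=0$. For $s<T$, the functions $y$ and $p$ are smooth away from the corner $\{s=0\}\times\partial\Omega$. For all $m$,*

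$$
\begin{gathered}
u\in L^2(0,\delta;H^m),\qquad w\in L^2(\mathbb R_+;H^m),\\
F_1\in L^2((0,\delta)\times\mathbb R_+;H^m),\qquad F_2\in L^\infty(0,\delta;L^2(\mathbb R_+;H^m)).
\end{gathered}\tag{2.9}
$$

*Proof.* Consider the solutions of $(\mathrm P_\tau)$ for $0<\tau<\delta/4$. Since $J(u_\tau)\le J(0)$, the controls and the functions $r$ are bounded in $L^2$. The following bounds are therefore uniform in $\tau$.

By (2.3), $p$ is bounded in $C^\infty$ up to the boundary for $s$ away from $0$. So is $y$ on compact subintervals of $(\delta/4,T)$. By interior regularity, $y$ is bounded in $C^\infty_{\rm loc}([0,T)\times\Omega)$. Thus $r=z-y_T$ is bounded in $C^\infty_{\rm loc}(\Omega)$, and $p$ in $C^\infty_{\rm loc}([0,T)\times\Omega)$. It follows that $f_1,f_2$ are bounded in $C^\infty$.

For each $\tau>0$ the state $y_T$ is smooth on $\bar\Omega$, so $\|\hat w\|$ and $\|\chi\hat u\|$ are finite. We apply Green's formula to $\hat Y$ and $\hat P$ on $(0,\tau)$, where both are variational solutions with zero boundary data, and on $(\tau,\delta)$, where both are smooth. Using (2.5) and (2.8) we find

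$$
(\Lambda(1+xq)w,\hat w)+(\chi\hat u,\hat u)=(\hat z_\chi,\hat w)+(\hat Y,(\hat L_2-\hat L_1^*)\hat P)+(\hat Y,\hat f_2)-(\hat f_1,\hat P).
$$

Since $w=0$ for $x>\delta$, the left-hand side is at least $\frac12\|\hat w\|^2+\|\chi\hat u\|^2$ for small $\delta$. The operator $\hat L_2-\hat L_1^*$ has order one. By Lemma 2.1 the right-hand side is at most

$$
C\delta^{1/4}\|\chi\hat u\|\,\|\hat w\|+C_\delta(1+\|\hat w\|+\|\chi\hat u\|).
$$

Choosing $\delta=\delta(m)$ small, we bound $\|\hat w\|$ and $\|\chi\hat u\|$ uniformly in $\tau$.

Now take weak limits along a sequence $\tau\to0$. The equations and the bounds pass to the limit, and the limit is smooth away from the corner by the argument above. Consequently the first two assertions of (2.9) do not depend on the choice of $\delta$. The other two follow from Lemma 2.1. ∎

## 3. A model problem on the half-line.

Let

$$
K(x,s)=\frac{x\,e^{-x^2/4s}}{2\sqrt\pi\,s^{3/2}},\qquad(\mathcal Kv)(x)=\int_0^\infty K(x,s)v(s)\,ds,\qquad(\mathcal K^*w)(s)=\int_0^\infty K(x,s)w(x)\,dx.
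$$

For functions with values in a real Hilbert space $\mathcal H$ we study the system

$$
v-\mathcal K^*w=g,\qquad w+\mathcal Kv=\rho. \tag{3.1}
$$

With $\zeta=\sigma+i\nu$, define

$$
V(\zeta)=\int_0^\infty v(s)s^{\zeta-1}ds,\qquad W(\zeta)=\int_0^\infty w(x)x^{2\zeta-3/2}dx.
$$

Define $\tilde g$ from $g$ in the first way and $\tilde\rho$ from $\rho$ in the second. The inversion formulas are $v=\frac1{2\pi i}\int Vs^{-\zeta}d\zeta$ and $w=\frac1{\pi i}\int Wx^{1/2-2\zeta}d\zeta$. Euler's integral transforms (3.1) into

$$
V(\zeta)-M_1(\zeta)W(\zeta-\tfrac14)=\tilde g(\zeta),\qquad W(\zeta)+M_2(\zeta)V(\zeta-\tfrac14)=\tilde\rho(\zeta), \tag{3.2}
$$

where $M_1(\zeta)=\pi^{-1/2}4^{1-\zeta}\Gamma(\frac32-\zeta)$ and $M_2(\zeta)=\pi^{-1/2}4^{\zeta-3/4}\Gamma(\zeta+\frac14)$.

We shall use the Barnes function $G$ [1]. It is entire, with $G(1)=1$ and $G(\lambda+1)=\Gamma(\lambda)G(\lambda)$, and its zeros are the nonpositive integers. As $|\lambda|\to\infty$ with $|\arg\lambda|\le\pi-\varepsilon$,

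$$
\log G(1+\lambda)=\big(\tfrac{\lambda^2}2-\tfrac1{12}\big)\log\lambda-\tfrac34\lambda^2+\tfrac\lambda2\log2\pi+\text{const}+O(1/\lambda). \tag{3.3}
$$

Set

$$
B_1(\zeta)=\pi^{1-2\zeta}\frac{G(\zeta+1)G(\zeta+\frac12)}{G(\frac32-\zeta)G(2-\zeta)},\qquad B_2(\zeta)=M_2(\zeta)B_1(\zeta-\tfrac14).
$$

Then also $B_1(\zeta)=M_1(\zeta)B_2(\zeta-\frac14)$. All zeros and poles of $B_1,B_2$ are real, and none lies in $-\frac14<\sigma<\frac32$.

Writing $\lambda=\zeta-\frac12$, we obtain from (3.3), for $|\arg(-i\lambda)|\le\pi/3$,

$$
\log B_1=i\pi\lambda^2+\lambda\log(-4i\lambda)-\lambda-\tfrac{i\pi}{24}+O(1/\lambda).
$$

With $\zeta=-\frac12+i\mu$ and $|\arg\mu|\le\pi/4$ this becomes

$$
B_1(\zeta)e^{2\pi i\zeta}=\frac{e^{-i\pi/24}}{4\mu}\,e^{i(\mu\log4\mu-\mu-\pi\mu^2)}\big(1+O(1/\mu)\big). \tag{3.4}
$$

Together with Stirling's formula and symmetry, it gives, for bounded $\sigma$ and $|\nu|\ge1$,

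$$
\log|B_j(\zeta)|=2\pi(\tfrac12-\sigma)|\nu|+O(\log(1+|\nu|)),\qquad j=1,2. \tag{3.5}
$$

**LEMMA 3.1.** *Let $-\frac34<\sigma_1<-\frac12<\sigma_2<0$. Let $\mathcal L$ run horizontally from $\sigma_1+2i$ to $\sigma_2+2i$ and then vertically to $\sigma_2+i\infty$. For every integer $k\ge0$, as $s\to0$,*

$$
\frac1{2\pi i}\int_{\mathcal L}\zeta^kB_1(\zeta)e^{2\pi i\zeta}s^{-\zeta}d\zeta=\frac{\sqrt s}{8\pi}\,i^k\omega^{k-1}e^{i(\Theta-7\pi/24)}\big(1+O(1/\omega)\big).
$$

*Proof.* By (3.4) the left-hand side equals

$$
\frac{\sqrt s}{8\pi}\,i^ke^{-i\pi/24}\int\mu^{k-1}e^{i\Psi(\mu)}(1+O(1/\mu))\,d\mu,\qquad\Psi(\mu)=\mu\log\frac{4\mu}s-\mu-\pi\mu^2.
$$

We have $\Psi'(\omega)=0$, $\Psi(\omega)=\Theta$, and $\Psi''=1/\mu-2\pi$. The path starts at $2+id$, where $d=-\frac12-\sigma_1>0$. With $\ell=\omega^{1/4}$, deform it into the polygon through

$$
2+id,\qquad\omega-\ell+i\ell,\qquad\omega+\ell-i\ell,\qquad+\infty-i\ell.
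$$

At a point $\mu=\mu_1+i\mu_2$ of this polygon, $\mu_2(\omega-\mu_1)\ge0$ and $|\mu_2|^3\le C\mu_1^2$. Taylor's formula gives

$$
\operatorname{Im}\Psi(\mu)=\mu_2\Psi'(\mu_1)+O(|\mu_2|^3/\mu_1^2)\ge5|\mu_2||\omega-\mu_1|-C.
$$

Outside the middle segment, $|\mu_2||\omega-\mu_1|\ge c\max(\ell^2,|\omega-\mu_1|)$. These parts therefore contribute $O(\omega^{-N})$ for every $N$.

On the middle segment put $\mu=\omega+e^{-i\pi/4}\theta$. Then $i\Psi=i\Theta-\pi\theta^2+O(\theta^2/\omega)$, and the integral equals $\omega^{k-1}e^{i\Theta-i\pi/4}(1+O(1/\omega))$. ∎

**PROPOSITION 3.2.** *Let $v,w\in L^2(\mathbb R_+;\mathcal H)$ be continuous on $(0,\infty)$ with bounded support, and define $g,\rho$ by (3.1). Suppose that for some $a\in[-\frac14,\frac34)$ and $g_0,\rho_0\in\mathcal H$,*

$$
g=g_0+O(s^a),\qquad\rho=\rho_0x+O(x^{2a+1/2})\qquad\text{as }s,x\to0. \tag{3.6}
$$

(a) *If $a<\frac12$, then $v=O(s^{a-\varepsilon})$ and $w=-g_0x+O(x^{2a+1/2-\varepsilon})$ for every $\varepsilon>0$.*

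(b) *If $a>\frac12$, there is $A$ in the complexification of $\mathcal H$ such that, for every $k\ge0$,*

$$
(-s\partial_s)^k(v-g+g_0)=\sqrt s\,\omega^{k-1}\big(\operatorname{Re}(i^kAe^{i\Theta})+O(1/\omega)\big).
$$

*Proof. Step 1: continuation.* The transforms $V,W$ are holomorphic for $\sigma>\frac12$ and bounded for $\frac34\le\sigma\le1$. Equations (3.2) hold for $\frac34<\sigma<\frac32$.

At infinity, $g=O(s^{-3/2})$ and $\rho$ decays exponentially. By (3.6), $\tilde g$ and $\tilde\rho$ are thus meromorphic for $-a<\sigma<\frac32$, and bounded on closed substrips for $|\nu|\ge1$. The only possible poles are a simple one of $\tilde g$ at $0$, with residue $g_0$, and a simple one of $\tilde\rho$ at $-\frac14$, with residue $\rho_0/2$.

Solving (3.2) for the shifted terms continues $V,W$ to $\sigma>-a$ in steps of $\frac14$. The functions $1/M_j$ are entire, $M_1(0)=2$, and $1/M_2$ vanishes at $-\frac14$. Therefore $V$ has no pole, and $W$ has at most a simple pole at $-\frac14$, with residue $-g_0/2$.

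*Step 2: a representation formula.* Put

$$
Z_\pm=\frac V{B_1}\pm i\frac W{B_2},\qquad\Phi_\pm=\frac{\tilde g}{B_1}\pm i\frac{\tilde\rho}{B_2},\qquad N_\pm(\zeta)=\frac{e^{\pm2\pi i\zeta}}{\sin4\pi\zeta}.
$$

Then (3.2) decouples into $Z_\pm(\zeta)\pm iZ_\pm(\zeta-\frac14)=\Phi_\pm(\zeta)$. Moreover, $N_\pm(\zeta+\frac14)=\mp iN_\pm(\zeta)$, and $|N_\pm|\le Ce^{-2\pi|\nu|}$ away from the poles.

On $\frac34\le\sigma\le1$ we have $|Z_\pm|\le Ce^{(\pi+\varepsilon)|\nu|}$ by (3.5). The residue theorem on this strip, applied to $\eta\mapsto N_\pm(\zeta-\eta)Z_\pm(\eta)$, gives

$$
Z_\pm(\zeta)=2i\int_{\operatorname{Re}\eta=1}N_\pm(\zeta-\eta)\Phi_\pm(\eta)\,d\eta,\qquad\tfrac34<\sigma<1.
$$

For $-a<c<1$ let $\mathcal C_c$ be the polygon through $c-i\infty$, $c-i$, $1-i$, $1+i$, $c+i$, $c+i\infty$. All poles of $\Phi_\pm$ are real. For $|\nu|\ge2$ we may therefore continue the last formula to the left, moving the contour along with $\zeta$. Letting the contour finally cross the pole $\eta=\zeta$, we obtain

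$$
Z_\pm(\zeta)-\Phi_\pm(\zeta)=2i\int_{\mathcal C_c}N_\pm(\zeta-\eta)\Phi_\pm(\eta)\,d\eta,\qquad c<\sigma<c+\tfrac14,\quad|\nu|\ge2. \tag{3.7}
$$

*Step 3: behavior for large $|\nu|$.* By (3.5), on $\mathcal C_c$ we have

$$
|\Phi_\pm(\eta)|\le Ce^{-2\pi\gamma|\operatorname{Im}\eta|}\quad\text{for every }\gamma<\tfrac12-c.
$$

If $c>-\frac12$, we take $\gamma$ close to $\frac12-c$, so that $|\gamma|<1$. The integral in (3.7) is then $O(e^{-2\pi\gamma|\nu|})$. Since $\sigma>c$, multiplication by $B_1$ or $B_2$ leaves exponential decay. Varying $c$, we find

$$
|V-\tilde g|+|W-\tilde\rho|\le Ce^{-\varepsilon|\nu|},\qquad|\nu|\ge2, \tag{3.8}
$$

for some $\varepsilon>0$, uniformly for $\sigma$ in a compact subset of $(\max(-a,-\frac12),1]$.

If $a>\frac12$, choose

$$
-a<c<\sigma_1<-\tfrac12<\sigma_2<c+\tfrac14,\qquad\tfrac12-\sigma_1<\gamma<\tfrac12-c.
$$

Then $1<\gamma<3$. Away from the poles, and for $\nu$ of either sign,

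$$
|N_+(\zeta)|+|N_-(\zeta)+2ie^{2\pi i\zeta}|\le Ce^{-2\pi\gamma\nu}.
$$

The functions $e^{2\pi\gamma\operatorname{Im}\eta}\Phi_\pm(\eta)$ are integrable on $\mathcal C_c$. Adding the two formulas (3.7), we get, for $\sigma_1\le\sigma\le\sigma_2$ and $\nu\ge2$,

$$
V-\tilde g=C_0B_1(\zeta)e^{2\pi i\zeta}+O(e^{-\varepsilon\nu}),\qquad C_0=2\int_{\mathcal C_c}e^{-2\pi i\eta}\Phi_-(\eta)\,d\eta. \tag{3.9}
$$

*Step 4: inversion.* By (3.8) we may invert $V-\tilde g$ and $W-\tilde\rho$ on $\sigma=1$ and shift the line to the left. In case (a) we shift it to $\sigma=-a+\varepsilon$, avoiding the poles, and obtain

$$
v-g=-g_0+O(s^{a-\varepsilon}),\qquad w-\rho=-(g_0+\rho_0)x+O(x^{2a+1/2-2\varepsilon}).
$$

The explicit terms are residues if the corresponding poles are crossed, and are absorbed by the remainders otherwise. This proves (a).

In case (b) we have

$$
(-s\partial_s)^k(v-g+g_0)=\frac1{2\pi i}\int_{\sigma=\sigma_2}\zeta^k(V-\tilde g)s^{-\zeta}d\zeta.
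$$

Deform the line into $\mathcal L$, its mirror image, and the segment from $\sigma_1-2i$ to $\sigma_1+2i$. The segment contributes $O(s^{-\sigma_1})$. So does the remainder in (3.9), since its integral over $\mathcal L$ can be moved to $\sigma=\sigma_1$. The mirror image contributes the complex conjugate of the integral over $\mathcal L$. As $-\sigma_1>\frac12$, Lemma 3.1 proves (b) with $A=C_0e^{-7\pi i/24}/(4\pi)$. ∎

## 4. The optimal control near the final time.

### 4.1. Expansion and regularity.

In this section, estimates for functions of $(s,x)$ are understood in $H^m$ for every $m$. The loss of two tangential derivatives through $L_1$ or $L_2$ is therefore harmless.

Let $E(s)$ be the Dirichlet heat semigroup on $\mathbb R_+$. Applying Duhamel's formula to (2.7), and differentiating the second identity below at $x=0$, we find for $s<\delta$

$$
\begin{aligned}
Y(s)&=\int_s^\delta K(x,s'-s)(\chi u)(s')\,ds'+D(s),&D(s)&=\int_s^\delta E(s'-s)F_1(s')\,ds',\\
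P(s)&=E(s)w+\int_0^sE(s-s')F_2(s')\,ds',&&\\
\partial_xp|_{x=0}&=\mathcal K^*w+g_1,&g_1(s)&=\int_0^s\!\!\int_0^\infty K(x,s-s')F_2(s',x)\,dx\,ds'.
\end{aligned}\tag{4.1}
$$

**LEMMA 4.1.** *Let $f_1,f_2$ be smooth. Assume the condition on $F_2$ in (2.9) for the assertions on $g_1$, and that on $F_1$ for the assertions on $D$.*

(a) *We have $g_1=O(s^{1/4})$, and $D(s)$ is bounded in $H_0^1(\mathbb R_+)$. In particular, $D(0)=O(x^{1/2})$.*

(b) *If $w=O(x^\gamma)$ with $0<\gamma\le1$, then $g_1=O(s^{(1+\gamma)/2})$.*

(c) *If $u=O(s^{-\varepsilon})$ for every $\varepsilon>0$, then $D(0)\in C^{1,\gamma}$ for every $\gamma<1$.*

*Proof.* Part (a) follows from $|K(\cdot,s)|_{L^2}=Cs^{-3/4}$ and maximal regularity in $L^2$.

For (b) we use that $E(s)$ is positive and that $E(s)x^\gamma\le x^\gamma$, since $x^\gamma$ is concave. Moreover, $\|\partial_xE(s)\|_{L^2\to L^\infty}\le Cs^{-3/4}$, so the integral term in $P$ is $O(x)$. Hence $P$ and $F_2$ are $O(x^\gamma)$, uniformly in $s$. Now use $\int_0^\infty K(x,s)x^\gamma dx=Cs^{(\gamma-1)/2}$.

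For (c), the identity $\int_0^\infty K(x,s)\,ds=1$ and (a) show that $Y$ and $F_1$ are $O(s^{-\varepsilon})$, uniformly in $x$. The claim follows from $\|E(s)\|_{L^\infty\to C^{1,\gamma}}\le Cs^{-(1+\gamma)/2}$. ∎

The following statements refer to the original variables, with $s,\omega,\Theta$ as in (1.1).

**THEOREM 4.2.** *Under the assumptions of section 2, problem $(\mathrm P_0)$ has a unique solution $u$, which is smooth on $[0,T)\times\partial\Omega$. There is $A\in C^\infty(\partial\Omega;\mathbb C)$ such that, for all $k,m\ge0$,*

$$
(-s\partial_s)^k(u-z_0)=\sqrt s\,\omega^{k-1}\big(\operatorname{Re}(i^kAe^{i\Theta})+O(1/\omega)\big)\quad\text{in }C^m(\partial\Omega)\text{ as }t\to T. \tag{4.2}
$$

*Moreover, $y(T)-z\in H_0^1(\Omega)$, and for every $\varepsilon>0$,*

$$
z-y(T)=\frac\beta\kappa z_0\,x+O(x^{3/2-\varepsilon})\quad\text{as }x\to0. \tag{4.3}
$$

*The solutions with dead time satisfy $|u_\tau-u|_{L^2(\Sigma)}\le C\tau^{1/4}$.*

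*Proof.* Let $u$ be given by Proposition 2.2, and put $v=\chi(u-z_0)$. By (2.8) and (4.1), the pair $(v,w)$ solves (3.1) with

$$
g=-z_0+g_1\quad(s<\delta/2),\qquad\rho=(z_\chi-z_0\mathcal K\chi)-D(0)-xqw. \tag{4.4}
$$

The function $\mathcal K\chi=1-\mathcal K(1-\chi)$ is smooth up to $x=0$. Hence the bracket in (4.4) is of class $C^{1,3/4}$ and vanishes at $x=0$. Since $|K(x,\cdot)|_{L^2}=C/x$, relation (2.8) gives the initial bound $w=O(1/x)$.

We now apply Proposition 3.2 four times, with $\mathcal H=H^m$ for every $m$ and $g_0=-z_0$. Below, $\varepsilon>0$ is arbitrarily small and may change from line to line.

1. By Lemma 4.1(a), $g$ and $\rho$ are bounded. So (3.6) holds with $a=-\frac14$, and $w=O(x^{-\varepsilon})$.
2. Now $\rho=O(x^{1/2})$, and (3.6) holds with $a=0$. Thus $v=O(s^{-\varepsilon})$ and $w=O(x^{1/2-\varepsilon})$.
3. Lemma 4.1(b),(c) give $g_1=O(s^{3/4-\varepsilon})$ and $D(0)\in C^{1,3/4}$. Also $xqw=O(x^{3/2-\varepsilon})$. So (3.6) holds for every $a<\frac12$, and
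$$
v=O(s^{1/2-\varepsilon}),\qquad w=z_0x+O(x^{3/2-\varepsilon}). \tag{4.5}
$$
4. Now $g_1=O(s)$ and $xqw=O(x^2)$, so (3.6) holds with $a=\frac58$. Proposition 3.2(b) gives the expansion (4.2) for $v-g_1$.

It remains to estimate the derivatives of $g_1=u-\mathcal K^*w$. By (2.3) and the form of $K$, we have $|(s\partial_s)^jg_1|_{H^m}\le C_{jm}s^{-1-m/2}$ for all $j$. The exponent does not depend on $j$. Interpolating with $g_1=O(s)$ on unit intervals in the variable $\log s$, we obtain $(s\partial_s)^kg_1=O(s^{1-\varepsilon})$ for every $k$. This proves (4.2) in every $H^m$. The expansion determines $A$ uniquely, so $A$ is smooth. Formula (4.3) follows from (4.5) after undoing the scaling.

Next, $|\partial_xK|\le Cs^{-3/2}e^{-x^2/8s}$ and (4.5) imply $\partial_x\mathcal Kv=O(x^{-\varepsilon})$. Since

$$
(1+xq)w=(z_\chi-z_0\mathcal K\chi)-D(0)-\mathcal Kv,
$$

we conclude that $r\in H^1(\Omega)$. Its trace vanishes by (4.5). By (2.6), $u$ is the unique solution of $(\mathrm P_0)$.

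Finally, $u$ is bounded. Applying (2.4) and (2.6) to $h=-\mathbf 1_{\{s<\tau\}}u$ gives

$$
\tfrac12|u_\tau-u|^2_{L^2(\Sigma)}\le J(u_\tau)-J(u)\le J(u+h)-J(u)\le C\sqrt\tau.\qquad∎
$$

**COROLLARY 4.3.** *Under the assumptions of section 2, the solution of $(\mathrm P_0)$ has the following properties.*

(a) *For all $m$ and all $\gamma<1$, it belongs to $C^{1/2}([0,T];H^m)\cap H^\gamma(0,T;H^m)$.*

(b) *It belongs to $H^1(0,T;L^2(\partial\Omega))$ if and only if $A\equiv0$. If $A\not\equiv0$, it is not Hölder continuous in time with any exponent above $\frac12$.*

(c) *If $A(\xi)\ne0$ and $t_0<T$ is close to $T$, then $u(\cdot,\xi)-z(\xi)$ changes sign on $(t_0,t)$ exactly*

$$
\frac\Theta\pi+O(1)\sim\frac{\log^2(T-t)}{4\pi^2}
$$

*times as $t\to T$.*

*Proof.* By (4.2), $\partial_su=O(s^{-1/2})$. This gives the Hölder bound and $u\in W^{1,\lambda}(0,T;H^m)$ for all $\lambda<2$, hence (a).

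From (1.1) we have $d\Theta=-\omega\,ds/s$. By (4.2), the function $\omega s^{-1/2}(u-z_0)$ of $\Theta$ differs from $\operatorname{Re}(Ae^{i\Theta})$ by $o(1)$ in $C^1$. This proves (c).

For (b), the remainder in $\partial_su$ is square integrable, because $\int_0 s^{-1}\omega^{-2}ds<\infty$. The main term is not if $A\not\equiv0$, because $\int^\infty\omega^{-1}|\operatorname{Re}(iAe^{i\Theta})|^2d\Theta=\infty$ wherever $A\ne0$. The last assertion follows from (4.2) with $k=0$. ∎

### 4.2. The amplitude.

We still have to show that the oscillation is present.

**THEOREM 4.4.** *Fix $\Omega,T,\kappa,\beta,b,f,y_0$ as in section 2. The map $z\mapsto A$ is affine and continuous from $C^\infty(\bar\Omega)$ to $C(\partial\Omega;\mathbb C)$. For a dense $G_\delta$ set of targets, $A\ne0$ almost everywhere on $\partial\Omega$. For a nonempty open set of targets, $A$ has no zero.*

*Proof. Step 1: continuity.* The linear part $A_0$ of the map corresponds to $f=0$ and $y_0=0$. In this case $|r|_{L^2}\le|z|_{L^2}$. By (2.3), the map $z\mapsto u(s)-z_0$ is continuous from $\mathcal Z$ to $C(\partial\Omega)$ for each $s>0$.

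The functions $\operatorname{Re}A_0z$ and $\operatorname{Im}A_0z$ are the limits of $\omega s^{-1/2}(u(s)-z_0)$ along sequences with $e^{i\Theta}=1$ and $e^{i\Theta}=-i$, respectively. By the Banach–Steinhaus theorem, $A_0$ is continuous on $\mathcal Z$.

*Step 2: an explicit solution on the half-line.* The functions

$$
V_*=\frac{2\sqrt\pi\,B_1(\zeta)}{\sin2\pi\zeta},\qquad W_*=\frac{2\sqrt\pi\,B_2(\zeta)}{\cos2\pi\zeta}
$$

solve (3.2) with zero right-hand sides. By (3.5) they decay exponentially in $|\nu|$ for $\sigma>-\frac12$. In $-\frac12\le\sigma<\frac12$, the only pole of $V_*$ is at $0$, since $B_1(-\frac12)=0$. Its residue is $1$, since $B_1(0)=\sqrt\pi$. The poles of $W_*$ in $-\frac12<\sigma\le\frac12$ are simple and lie at $\pm\frac14$. The residue at $\frac14$ is $-M_2(\frac14)=-\frac12$.

Let $u_*$ and $w_*$ be the inverse transforms on $\sigma=\frac14$ and $\sigma=0$, respectively. Applying $\mathcal K^*$ and $\mathcal K$ under the integral sign, and in the second case shifting the contour from $\sigma=\frac12$ to $\sigma=0$, we obtain

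$$
u_*=\mathcal K^*w_*,\qquad w_*+\mathcal Ku_*=1. \tag{4.6}
$$

Both functions are bounded, and $(x\partial_x)^kw_*=O(x)$ for all $k$, by the pole at $-\frac14$. Furthermore, $V_*$ has the form of the right-hand side of (3.9), with $C_0=-4i\sqrt\pi$. Step 4 of the proof of Proposition 3.2 therefore yields

$$
u_*(s)=1+\frac{\sqrt s}{\sqrt\pi\,\omega}\Big(\sin\big(\Theta-\tfrac{7\pi}{24}\big)+O(1/\omega)\Big). \tag{4.7}
$$

*Step 3: transfer to $\Omega$.* Let $f=0$ and $y_0=0$. Put $r=\chi(x)e^{-\phi_2(0)}w_*(x)\in H^1_0(\Omega)$. Solve (2.2), set $u=\partial_xp|_\Sigma$, solve (2.1), and define $z=r+y_T$. The functions $y$ and $p$ are smooth away from the corner, and $w=\chi^2w_*$.

Lemmas 2.1 and 4.1(b) give $g_1=O(s)$. Since $w=w_*$ near $x=0$, it follows that $u=u_*+O(s)$. Lemmas 2.1 and 4.1(c) then give $D(0)\in C^{1,\gamma}$ for all $\gamma<1$. By (2.8), (4.1), and (4.6),

$$
z_\chi=1+\mathcal K(\chi u-u_*)+(w-w_*)+xqw+D(0).
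$$

We have $|\chi u-u_*|\le C\min(s,1)$ and $|\partial_x^2K(x,s)|\le Cs^{-1}K(x/2,s)$. Hence the second term has a bounded second derivative. So have the third and the fourth. Thus $z\in C^{1,7/8}([0,x_0];H^m)$ for all $m$, and $z_0=1$.

In particular $z\in\mathcal Z$, and $u$ is its optimal control by (2.6). By (4.7), $A_0z$ is a nonzero constant. The functions

$$
z+\chi(x)\big(z(x+\varepsilon,\xi)-z(x,\xi)\big)
$$

belong to $C^\infty(\bar\Omega)$ and tend to $z$ in $\mathcal Z$ as $\varepsilon\to0$. By Step 1 there is $z^\circ\in C^\infty(\bar\Omega)$ such that $A_0z^\circ$ has no zero.

*Step 4: genericity.* Return to the given $f$ and $y_0$. For any smooth $z$, the zero sets of the amplitudes of $z+\lambda z^\circ$, $\lambda\in\mathbb R$, are pairwise disjoint. All but countably many have measure zero, which proves density.

By Step 1, the targets whose amplitude has a zero set of measure less than $1/j$ form an open set. Intersecting over $j$ gives the $G_\delta$ property. Finally, the amplitude of $\lambda z^\circ$ has no zero for large $\lambda$, and this condition is open. ∎

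### 4.3. Control constraints.

We close with problem (P2) of [7] without dead time.

**COROLLARY 4.5.** *In addition to the assumptions of section 2, let $\varphi,\psi\in L^\infty(\Sigma)$, and let $u$ minimize $J$ subject to $\varphi\le u\le\psi$. Suppose that $\varphi+\varepsilon\le u\le\psi-\varepsilon$ a.e. on $(t_0,T)\times\partial\Omega$ for some $\varepsilon>0$ and $t_0<T$. Then (4.2), (4.3), and $y(T)-z\in H_0^1(\Omega)$ hold for $u$.*

*Proof.* Since $u$ is bounded, $y(t_0)\in L^2(\Omega)$ [7, Corollary 2.2]. Let $\bar u$ solve $(\mathrm P_0)$ on $(t_0,T)$ with this initial state. By Theorem 4.2 it is bounded. Hence replacing $u$ on $(t_0,T)$ by $u+\lambda(\bar u-u)$ gives an admissible control for small $\lambda>0$. Optimality of $u$ and strict convexity force $u=\bar u$ on $(t_0,T)$. ∎

*Remark 4.1.* The hypothesis of Corollary 4.5 holds whenever the bounds enclose the bounded solution of $(\mathrm P_0)$ with a positive margin. For continuous bounds it implies $\varphi(T)<z<\psi(T)$ on $\partial\Omega$. We do not know whether this necessary condition is also sufficient.
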